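# The Best Constant in a Resolvent Inequality for the Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's analysis of the regularized proximal point algorithm uses the inequality $\|x-J_ax\|\le 2\|x-J_bx\|$, $0<a<b$. For m-accretive operators on any real Banach space $X$ of dimension at least two, the best constant is determined for every ratio $a/b$. In dimension at least three it is no smaller than $1+(1-a/b)(d_X-1)^2/3600$, where $d_X$ is the supremum of the Banach–Mazur distances from the planes of $X$ to the Euclidean plane. The exponent 2 is optimal. The supremum of these constants is the exact worst-case factor by which a limit of the algorithm can be farther from the anchor than the zero set is. The functions that occur as $c\mapsto\|x-J_cx\|$ in some Banach space are also characterized.

**Mathematics Subject Classification (2020).** 47H06, 47J25, 46B20, 46C15

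**Key words:** accretive operator, best constant, characterization of Hilbert space, proximal point algorithm, regularization method, resolvent inequality

## 1. Introduction

Throughout, $X$ is a real Banach space with $\dim X\ge2$. A possibly multivalued operator $T$ in $X$ is *accretive* if

$$\xi\in Tx,\ \xi'\in Tx',\ h>0\ \Longrightarrow\ \|x-x'+h(\xi-\xi')\|\ge\|x-x'\|. \tag{1.1}$$

It is *m-accretive* if, in addition, $I+cT$ is onto for every $c>0$. The resolvents $J_c=(I+cT)^{-1}$ are then nonexpansive self-maps of $X$. In a Hilbert space, m-accretive means maximal monotone. We write $S=T^{-1}(0)$.

Building on Rockafellar [14] and on Lehdili and Moudafi [9], Xu [17] fixed an anchor $u$ and studied the path

$$v_t=J_c((1-t)v_t+tu),\qquad 0<t<1, \tag{1.2}$$

and the algorithm

$$x^{k+1}=J_{c_k}((1-t_k)x^k+t_ku+e^k),\qquad t_k\in(0,1),\ c_k>0. \tag{1.3}$$

In a Hilbert space, with $S\neq\emptyset$ and suitable parameters, both converge strongly to the zero nearest to $u$. To pass from the varying parameters $c_k$ to a fixed one, Xu uses the inequality [17, Lemma 2.4]

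$$\|x-J_ax\|\le2\|x-J_bx\|,\qquad 0<a<b; \tag{1.4}$$

see also [11]. Its proof works in every Banach space, and it is used with the same constant for splitting methods in uniformly convex spaces [10]. In a Hilbert space it is well known that 2 can be replaced by 1.

Call $(w,f)\in X\times X^*$ a *norming pair* if $\|w\|=\|f\|=f(w)=1$. The maps $Pz=f(z)w$ given by norming pairs are the rank-one projections of norm one; let $\mathcal P_X$ be the set of them. Put

$$K_X(r)=\sup_{P\in\mathcal P_X}\|I-(1-r)P\|\quad(0\le r<1),\qquad K_X=K_X(0). \tag{1.5}$$

The number $K_X$ is known in Banach space geometry as the Lipschitz constant of the radial projection onto the unit ball. De Figueiredo and Karlovitz [1] showed that, in dimension at least three, it equals 1 only for Hilbert spaces. Thele [16] showed that it is less than 2 exactly for uniformly nonsquare spaces, and Franchetti [2] computed it for $L^p$. The first of these results is closely tied to the Blaschke–Kakutani characterization of ellipsoids [6], whose stability was studied by Gruber [3] and Kalton [7].

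We determine here how far (1.4) can be improved. The best constant for the ratio $r=a/b$ is exactly $K_X(r)$ (Theorem 3.1), and we evaluate the resulting constants for several classes of spaces (Theorem 3.2). Our main result is a lower bound. A *plane* will mean a two-dimensional subspace. Let $d_X$ be the supremum of the Banach–Mazur distances $d(F,\ell_2^2)$ over all planes $F\subset X$. If $\dim X\ge3$, then

$$1+\frac{(1-r)(d_X-1)^2}{3600}\ \le\ K_X(r)\ \le\ 1+(1-r)(d_X^2-1), \tag{1.6}$$

and both sides have the optimal order as $d_X\to1$ (Theorem 3.3). We then show that $K_X$ measures exactly how much of the nearest-point property of (1.2) and (1.3) survives in $X$ (Theorem 3.4). Finally, we find all relations among the numbers $\|x-J_cx\|$, $c>0$, that hold in every Banach space (Theorem 3.5).

## 2. Preliminaries

Besides (1.5) we need the constant

$$\kappa_X=\sup\{-f(z)g(w):\ (w,f)\text{ and }(z,g)\text{ are norming pairs}\}.$$

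Since $z$ may be taken in $\ker f$, we have $0\le\kappa_X\le1$.

Three standard facts will be used. If $V:X\to X$ is nonexpansive, every positive multiple of $I-V$ is m-accretive. By John's theorem, every normed plane carries a Euclidean norm with $|x|\le\|x\|\le\sqrt2|x|$. Lastly, let $P$ be a rank-one projection in a Euclidean plane, and let $\xi,\eta$ be an orthonormal basis with $P\xi=0$. Then, for some real $m$,

$$P\eta=\eta-m\xi,\qquad |P|=|I-P|=\sqrt{1+m^2}, \tag{2.1}$$

where the bars also denote the Euclidean operator norm.

**LEMMA 2.1** ([8, Lemma 1.1]). *Let $z\ne0$. Then $\|z+h\xi\|\ge\|z\|$ for all $h>0$ if and only if some $f\in X^*$ satisfies $\|f\|=1$, $f(z)=\|z\|$ and $f(\xi)\ge0$.*

The next lemma is needed only for the statement on Schatten classes in Theorem 3.2.

**LEMMA 2.2** ([4]). *For $1<p<\infty$, every two-dimensional real subspace of the Schatten class $S_p$ is linearly isometric to a subspace of a real $L^p$ space.*

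**LEMMA 2.3.** *Let $0\le r<1$.*

(i) *$K_X(r)$ is the supremum of $K_F(r)$ over the planes $F\subset X$.*

(ii) *$1+(1-r)\kappa_X\le K_X(r)\le1+(1-r)(K_X-1)\le2-r$.*

(iii) *$K_X(r)\le r^{-\kappa_X}$ if $r>0$.*

*Moreover, $\sup_{0<r<1}K_X(r)=K_X$ and $\lim_{r\uparrow1}(K_X(r)-1)/(1-r)=\kappa_X$.*

*Proof.* The vector $z-(1-r)f(z)w$ lies in the span of $z$ and $w$. Norming pairs restrict to subspaces containing $w$, and extend from subspaces by the Hahn–Banach theorem. This gives (i).

For norming pairs $(w,f)$ and $(z,g)$ we have
$$\|z-(1-r)f(z)w\|\ge1-(1-r)f(z)g(w),$$
which gives the first inequality of (ii). The others follow from $I-(1-r)P=rI+(1-r)(I-P)$ and $\|I-P\|\le2$.

For (iii), let $P$ be given by $(w,f)$ and let $z\ne0$. Put $z_t=(I-P)z+tPz$ and $\psi(t)=\|z_t\|$ for $t>0$. The function $\psi$ is positive and convex. If $\|g\|=1$ and $g(z_t)=\psi(t)$, then $g(Pz)$ is a subgradient of $\psi$ at $t$. Hence, almost everywhere,
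$$t\psi'(t)=g(Pz_t)=f(z_t)g(w)\ge-\kappa_X\psi(t).$$
So $t^{\kappa_X}\psi(t)$ is nondecreasing, and $\psi(r)\le r^{-\kappa_X}\|z\|$.

The last assertions follow from (ii), (iii) and $K_X\le K_X(r)+r$. □

**LEMMA 2.4.** *Let $0\le r<1$, and let $y,z\in X$ satisfy*

$$\|z-y+h(y-rz)\|\ge\|z-y\|\qquad\text{for all }h>0. \tag{2.2}$$

*Then $\|y\|\le K_X(r)\|z\|$ and $\|z-y\|\le(1-r)\|z\|$.*

*Proof.* We may assume $z-y=\delta w$ with $\delta>0$ and $\|w\|=1$. Lemma 2.1 gives a norming pair $(w,f)$ with $f(y)\ge rf(z)$. Thus
$$0<\delta=f(z)-f(y)\le(1-r)f(z).$$
This proves the second estimate. It also shows that $y=(I-sP)z$, where $P$ is given by $(w,f)$ and $s=\delta/f(z)\in(0,1-r]$. The operator $I-sP$ is a convex combination of $I$ and $I-(1-r)P$, and $K_X(r)\ge1$. □

The last two lemmas contain the proof of the lower bound. The first says that a normed plane with an approximately contractive reflection in every line is nearly Euclidean.

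**LEMMA 2.5.** *Let $F$ be a normed plane and $0<\tau\le1/140$. Suppose that for every one-dimensional subspace $\ell\subset F$ there is a linear map $U:F\to F$ that fixes $\ell$ pointwise and satisfies*
$$\|U\|\le\exp(4.1\tau),\qquad \det U\le-\exp(-10\tau).$$
*Then $d(F,\ell_2^2)\le1+60\tau$.*

*Proof.* Let $B^*$ be the unit ball of $F^*$. Define a Euclidean norm on $F$ by
$$|x|^2=\int_{B^*}g(x)^2\,dg,$$
where $dg$ is a Lebesgue measure on $F^*$. On the circle $|x|=1$, let $\|\cdot\|$ attain its minimum $A_-$ at $x_-$ and its maximum $A_+$ at $x_+$. Choose an orthogonal reflection $R$ with $Rx_-=x_+$, and let $U$ correspond to its axis. Write $L=\exp(4.1\tau)$ and $\rho=-\det U$.

Since $U^*B^*\subset LB^*$, a change of variables gives
$$|Ux|^2=\rho^{-1}\int_{U^*B^*}g(x)^2\,dg\le\rho^{-1}L^4|x|^2.$$
The singular values $\sigma_1\ge\sigma_2$ of $U$ therefore satisfy
$$\sigma_1\le\exp(13.2\tau),\qquad\sigma_2=\rho/\sigma_1\ge\exp(-23.2\tau).$$

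In an orthonormal basis whose first vector lies on the axis,
$$R=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U=\begin{pmatrix}1&\beta\\0&-\rho\end{pmatrix}.$$
As $\sigma_1^2+\sigma_2^2=1+\beta^2+\rho^2$, we have $|U-R|^2=\beta^2+(1-\rho)^2=(\sigma_1-\sigma_2)^2$. Using $\sinh y\le y\exp(y^2/6)$ for $y\ge0$, we obtain
$$|U-R|\le2\exp(-5\tau)\sinh(18.2\tau)\le36.4\tau.$$
Consequently
$$A_+=\|Rx_-\|\le\|Ux_-\|+\|(U-R)x_-\|\le LA_-+36.4\tau A_+.$$
Since $\tau\le1/140$, it follows that
$$d(F,\ell_2^2)\le\frac{A_+}{A_-}\le\frac{\exp(4.1\tau)}{1-36.4\tau}\le\frac1{1-41\tau}\le1+60\tau.\qquad\square$$

The reflections will be produced by turning $F$ over, in many small steps, inside a three-dimensional space.

**LEMMA 2.6.** *Let $E$ be a three-dimensional real normed space and $\varepsilon>0$. Suppose that every plane of $E$ is the kernel of a projection $P$ such that*

$$\min\{\|P\|,\|I-P\|\}\le\exp\varepsilon,\qquad\|I-sP\|\le\exp\varepsilon\quad(0\le s\le3/5). \tag{2.3}$$

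*Then $d_E\le1+60\sqrt\varepsilon$.*

*Proof.* Put $\tau=\sqrt\varepsilon$. Since $d_E\le\sqrt2<1+60/140$, we may assume $\tau\le1/140$. Fix a plane $F$ and a one-dimensional subspace $\ell\subset F$. It suffices to construct the map $U$ of Lemma 2.5. Let
$$N=\lceil4/\tau\rceil,\qquad\theta=\pi/N<0.006.$$

Give the quotient space $E/\ell$ a Euclidean norm as in John's theorem, and an orientation. For $j\in\mathbb Z$, let $\xi_j$ be the Euclidean unit vector at angle $j\theta$, where $\xi_0$ spans $F/\ell$. Let $\eta_j$ be $\xi_j$ rotated through $\pi/2$. The preimage of $\mathbb R\xi_j$ is a plane of $E$. Choose a projection $P_j$ that has this kernel and satisfies (2.3). Since $\xi_{j+N}=-\xi_j$, we can take $P_{j+N}=P_j$.

Each $P_j$ vanishes on $\ell$, so it induces a projection $\bar P_j$ on $E/\ell$ with kernel $\mathbb R\xi_j$. Passing to the quotient does not increase operator norms. By (2.1) and (2.3),
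$$\bar P_j\eta_j=\eta_j-m_j\xi_j,\qquad1+m_j^2\le2\exp(2\varepsilon)\le2.001,\qquad m_{j+N}=m_j.$$
Define
$$\gamma_j^\pm=\frac{\cos2\theta\pm m_j\sin2\theta}{\cos\theta\pm m_j\sin\theta},\qquad s_j^\pm=1-\frac{\gamma_j^\pm}{2\cos\theta}.$$
Then $0.98\le\gamma_j^\pm\le1.02$, and so $0<s_j^\pm<3/5$. For every $s$,
$$(I-s\bar P_j)\xi_{j\pm2}=(\cos2\theta\pm sm_j\sin2\theta)\xi_j\pm(1-s)\sin2\theta\,\eta_j.$$
Substituting $s=s_j^\pm$ gives

$$(I-s_j^\pm\bar P_j)\xi_{j\pm2}=\gamma_j^\pm\xi_{j\pm1}. \tag{2.4}$$

A single factor $\gamma_j^\pm$ may differ from 1 by a term of order $\theta$. These terms cancel between the two directions of rotation:

$$\gamma_j^+\gamma_j^-=\frac{1-(1+m_j^2)\sin^22\theta}{1-(1+m_j^2)\sin^2\theta}\ge1-8.004\,\theta^2\ge\exp(-8.1\,\theta^2). \tag{2.5}$$

Now consider the following operators on $E$:
$$U^-=(I-s_{N+1}^-P_{N+1})\cdots(I-s_3^-P_3)(I-s_2^-P_2),$$
$$U^+=(I-s_{-N-1}^+P_{-N-1})\cdots(I-s_{-3}^+P_{-3})(I-s_{-2}^+P_{-2}).$$
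Both fix $\ell$ pointwise, and both have norm at most $\exp(N\varepsilon)\le\exp(4.1\tau)$. In each product the indices run through all residues modulo $N$. By (2.4), the map induced by $U^\pm$ on $E/\ell$ sends $\xi_0$ to $-\rho^\pm\xi_0$, where
$$\rho^\pm=\prod_{j=1}^N\gamma_j^\pm>0.$$
Hence $U^\pm$ maps $F$ into itself, and its restriction to $F$ has determinant $-\rho^\pm$. By (2.5),
$$\rho^+\rho^-\ge\exp(-8.1\pi^2/N)\ge\exp(-20\tau).$$
One of $\rho^+,\rho^-$ is therefore at least $\exp(-10\tau)$, and the corresponding restriction is the required map. □

## 3. The Best Constant

We begin with the exact form of (1.4).

**THEOREM 3.1.** *Let $0<a<b$. For every m-accretive $T$ in $X$ and every $x\in X$,*

$$\|x-J_ax\|\le K_X(a/b)\,\|x-J_bx\|. \tag{3.1}$$

*The constant cannot be lowered, even for bounded linear $T$. Consequently:*

(i) *the best constant independent of $a$ and $b$ is $K_X$;*

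(ii) *$c\mapsto c^\gamma\|x-J_cx\|$ is nondecreasing for all such $T$ and $x$ if and only if $\gamma\ge\kappa_X$.*

*Proof.* Put $r=a/b$, $y=x-J_ax$ and $z=x-J_bx$. Then $y/a\in TJ_ax$, $z/b\in TJ_bx$ and $J_ax-J_bx=z-y$. Thus (1.1) gives (2.2), and Lemma 2.4 gives (3.1).

Conversely, fix $P\in\mathcal P_X$ and $z\in X$. The bounded linear operator
$$T_n=n\bigl(I-(1-n^{-2})P\bigr)=n(I-P)+n^{-1}P$$
is m-accretive. Its resolvents satisfy
$$I-J_c=\frac{cn}{1+cn}(I-P)+\frac c{n+c}P.$$
This operator is invertible, so there is $x_n$ with $x_n-J_bx_n=z$. As $n\to\infty$,
$$x_n-J_ax_n=\frac{a(1+bn)}{b(1+an)}(I-P)z+\frac{a(n+b)}{b(n+a)}Pz\longrightarrow(I-(1-r)P)z.$$
Taking the supremum over $P$ and $z$ proves sharpness.

Statement (i) now follows from Lemma 2.3. The monotonicity in (ii) is equivalent to $K_X(r)\le r^{-\gamma}$ for all $0<r<1$. By the same lemma, this holds if and only if $\gamma\ge\kappa_X$. □

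Recall that $X$ is *uniformly nonsquare* if there is $\delta>0$ such that $\min\{\|x+y\|,\|x-y\|\}\le2-\delta$ for all unit vectors $x,y$. The next theorem includes the results of Thele and Franchetti on $K_X$. Its reduction to two-point distributions is the one used for centered moments by Móri [12]; see also [15].

**THEOREM 3.2.** (i) *If $X$ is uniformly nonsquare, then $K_X(r)<2-r$ for all $0\le r<1$. Otherwise $K_X(r)=2-r$ for all these $r$.*

(ii) *Let $1<p<\infty$ and $1/p+1/q=1$. Let $X$ be a real $L^p$ space of dimension at least two, or the class $S_p$ over a Hilbert space of dimension at least two. Then $K_X(r)=K_{\ell_p^2}(r)$ for $0\le r<1$, and*

$$K_X=C_p:=\max_{0\le\alpha\le1}\bigl(\alpha^{p-1}+(1-\alpha)^{p-1}\bigr)^{1/p}\bigl(\alpha^{q-1}+(1-\alpha)^{q-1}\bigr)^{1/q}, \tag{3.2}$$

$$\kappa_X=\max_{0\le t\le1}\left(\frac{t-t^{p-1}}{1+t^p}\right)^2. \tag{3.3}$$

*Proof.* (i) Suppose $K_X=2$, and let $0<\delta<1$. Choose a norming pair $(w,f)$ and a unit vector $z$ with $f(z)\ge0$ and $\|z-f(z)w\|\ge2-\delta$. Then $f(z)\ge1-\delta$, so $\|z+w\|\ge2-\delta$ and $\|z-w\|\ge2-2\delta$. Hence $X$ is not uniformly nonsquare. With Lemma 2.3(ii), this proves the first assertion.

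Now suppose $X$ is not uniformly nonsquare. For $0<\eta<1/2$, choose unit vectors $x,y$ with $\|x\pm y\|\ge2-\eta^2$. Both $x+\eta y$ and $y-\eta x$ have norm at least $1+\eta-\eta^2$. Normalize them to obtain $w$ and $z$, and choose norming pairs $(w,f)$ and $(z,g)$. Then $f(y)\ge1-\eta$ and $-g(x)\ge1-\eta$. Thus $f(z)$ and $-g(w)$ are both at least $(1-2\eta)/(1+\eta)$. Hence $\kappa_X=1$, and Lemma 2.3(ii) applies.

(ii) Each of these spaces contains $\ell_p^2$ isometrically. By Lemmas 2.2 and 2.3(i), the first assertion reduces to $K_{L^p(\mu)}(r)\le K_{\ell_p^2}(r)$.

Let $(w,f)$ be a norming pair in $L^p(\mu)$. Equip $A=\{w\ne0\}$ with the probability measure $|w|^pd\mu$. For $z\in L^p(\mu)$ put $\zeta=z/w$ on $A$, so that $f(z)=\mathbb E\zeta$. The operator $I-(1-r)P$ leaves $z$ unchanged off $A$. It is therefore enough to show that

$$\mathbb E|\zeta-(1-r)\mathbb E\zeta|^p\le K_{\ell_p^2}(r)^p\,\mathbb E|\zeta|^p. \tag{3.4}$$

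If $\zeta$ takes at most two values, this follows from the definition of $K_{\ell_p^2}(r)$. The probability laws on a given finite set with a given mean form a polytope whose vertices have at most two atoms. For a fixed mean, both sides of (3.4) are linear in the law. So (3.4) holds for simple $\zeta$, and by density for all $\zeta$.

By Lemma 2.3 it remains to compute in $\ell_p^2$. Up to changes of sign of the coordinates, a norming pair is
$$w=(\alpha^{1/p},\beta^{1/p}),\qquad f=(\alpha^{1/q},\beta^{1/q}),\qquad\alpha+\beta=1.$$
Then
$$(I-P)z=(\beta^{1/p}z_1-\alpha^{1/p}z_2)\,(\beta^{1/q},-\alpha^{1/q}),$$
which gives (3.2).

The quantity $-f(z)g(w)$ can be positive only if $\alpha\beta>0$ and $\zeta$ takes both signs. It then equals
$$-\frac{\mathbb E\zeta\ \mathbb E(|\zeta|^{p-2}\zeta)}{\mathbb E|\zeta|^p}.$$
By homogeneity, let $\zeta$ take the values $1$ and $-t^2$, $t>0$, with probabilities $\lambda/(1+\lambda)$ and $1/(1+\lambda)$. The last expression becomes
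$$\frac{t^2+t^{2p-2}-\sigma}{1+t^{2p}+\sigma},\qquad\sigma=\lambda+\frac{t^{2p}}\lambda.$$
It is largest at the least value $\sigma=2t^p$, where it equals the square in (3.3). That square is unchanged when $t$ is replaced by $1/t$. □

For example, in $L^4$ the constant 2 in (1.4) improves to $C_4\approx1.2116$. Moreover $c^{1/8}\|x-J_cx\|$ is nondecreasing there, and $1/8$ is the least exponent that works for all $T$ and $x$.

We come to the lower bound.

**THEOREM 3.3.** *Assume $\dim X\ge3$. Then*

$$\kappa_X\ge\frac{(d_X-1)^2}{3600}, \tag{3.5}$$

*and (1.6) holds for all $0\le r<1$. In particular, if $\|x-J_ax\|\le\|x-J_bx\|$ holds for all m-accretive $T$, all $x$ and a single pair $a<b$, then $X$ is a Hilbert space.*

*Both orders in (1.6) are attained. There is an absolute constant $C$ such that, in each dimension $n\ge3$, there are two families of spaces with $d_X>1$ and $d_X\to1$ that satisfy, respectively,*
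$$K_X(r)-1\le C(1-r)(d_X-1)^2\qquad\text{and}\qquad K_X(r)-1\ge\tfrac12(1-r)(d_X-1)$$
*for all $0\le r<1$.*

*Proof.* Let $E\subset X$ be three-dimensional. Every plane of $E$ is the kernel of a functional of norm one, and this functional attains its norm. So the plane is the kernel of some $P\in\mathcal P_E$. For $0<s\le3/5$, Lemma 2.3 gives
$$\|I-sP\|\le K_X(1-s)\le(5/2)^{\kappa_X}\le\exp\kappa_X.$$
Thus Lemma 2.6 applies with every $\varepsilon>\kappa_X$. Every plane of $X$ lies in such an $E$, so $d_X\le1+60\sqrt{\kappa_X}$. This is (3.5), and the lower bound in (1.6) follows from Lemma 2.3(ii). If $K_X(r)=1$ for some $r$, then $d_X=1$, and the parallelogram law holds in $X$.

For the upper bound, let $F\subset X$ be a plane, with a Euclidean norm such that $|x|\le\|x\|\le d_X|x|$. For $P\in\mathcal P_F$, (2.1) gives
$$\|I-P\|\le d_X|I-P|=d_X|P|\le d_X^2.$$
Now apply Lemma 2.3(i) and (ii).

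For the first family take $X=\ell_p^n$, with $p\neq2$ and $p\to2$. Then
$$d_X\ge d(\ell_p^2,\ell_2^2)=2^{|1/p-1/2|}.$$
For $0<\alpha<1$ put $\Lambda(t)=\log(\alpha^{1+t}+(1-\alpha)^{1+t})$ and $L=\log(\alpha/(1-\alpha))$. We have $\Lambda(0)=0$ and, for $t>-1$,
$$\Lambda''(t)=\frac{L^2}{4\cosh^2((1+t)L/2)}\le\frac1{(1+t)^2}.$$
The logarithm of the product in (3.2) is $\Lambda(p-2)/p+\Lambda(q-2)/q$. In its Taylor expansion the linear terms cancel, because $(p-2)/p+(q-2)/q=0$. The remainder is $O((p-2)^2)$ uniformly in $\alpha$. Hence $C_p-1\le C(d_X-1)^2$ for $p$ near 2, and Lemma 2.3(ii) gives the required estimate. Also $d_X\to1$, by (1.6) and $C_p\to1$.

For the second family, let $0<\alpha\le\pi/4$ and renorm Euclidean $\mathbb R^n$ by
$$\|x\|=\max\{|x|,\ |x_1|/\cos\alpha\}.$$
Then $d_X\le1/\cos\alpha$. Consider the norming pairs
$$w=(\cos\alpha,\sin\alpha,0,\dots,0),\qquad f(x)=x_1/\cos\alpha,$$
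$$z=(-\sin(\alpha/2),\cos(\alpha/2),0,\dots,0),\qquad g(x)=\langle z,x\rangle.$$
They give
$$\kappa_X\ge\frac{\sin^2(\alpha/2)}{\cos\alpha}=\frac12\left(\frac1{\cos\alpha}-1\right)\ge\frac{d_X-1}2.$$
Since $\kappa_X>0$, the upper bound in (1.6) shows that $d_X>1$. Apply Lemma 2.3(ii) and let $\alpha\to0$. □

We return to the regularization method. When $S\ne\emptyset$, the path (1.2) converges in every uniformly smooth space [13], but its limit need not be a nearest zero. The next result gives the exact loss and requires no smoothness.

**THEOREM 3.4.** *Assume $t_k\to0$, $\sum t_k=\infty$ and $\sum\|e^k\|<\infty$.*

(i) *Let $T$ be m-accretive with $S\ne\emptyset$. Then $\|u-v_t\|\le K_X\operatorname{dist}(u,S)$ for all $t$. If (1.3) converges strongly to $x^*$, then*
$$\|u-x^*\|\le K_X\operatorname{dist}(u,S).$$

(ii) *Assume also $\inf c_k>0$. For every $0<K<K_X$ there are a bounded linear m-accretive $T$ and an anchor $u$ such that (1.2), as $t\to0$, and (1.3) converge strongly to the same zero $x^*$, with*
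$$\|u-x^*\|>K\operatorname{dist}(u,S).$$

*Proof.* (i) Fix $q\in S$. Since $(t/c)(u-v_t)\in Tv_t$ and $0\in Tq$, condition (2.2) holds with $r=0$, $y=u-v_t$ and $z=u-q$. Lemma 2.4 gives the first bound.

For the second it suffices, by the same lemma, to show that for every $h>0$
$$\Delta:=\|x^*-q+h(u-x^*)\|-\|x^*-q\|\ge0.$$
Define $\Delta_k$ in the same way with $x^k$ in place of $x^*$, so that $\Delta_k\to\Delta$. Once $t_k\le h$, nonexpansiveness and the convexity of the norm give
$$\|x^{k+1}-q\|\le\|x^k-q+t_k(u-x^k)\|+\|e^k\|\le\|x^k-q\|+\frac{t_k}h\Delta_k+\|e^k\|.$$
If $\Delta<0$, summation would force $\|x^k-q\|\to-\infty$, which is impossible.

(ii) Choose $P\in\mathcal P_X$ and $u$ with $\|u-Pu\|>K\|u\|$, and let $T=I-P$. Then $S$ is the range of $P$, so $\operatorname{dist}(u,S)\le\|u\|$. Also
$$J_c=P+(1+c)^{-1}(I-P).$$
Hence $v_t=J_{c/t}u\to Pu$. With $\underline c=\inf c_k$, the iterates satisfy
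$$\|Px^{k+1}-Pu\|\le(1-t_k)\|Px^k-Pu\|+\|e^k\|,$$
$$\|(I-P)x^{k+1}\|\le(1+\underline c)^{-1}\bigl(\|(I-P)x^k\|+2t_k\|u\|+2\|e^k\|\bigr).$$
Under our assumptions both left-hand sides tend to zero. Thus $x^k\to Pu$. □

Our last theorem shows that no further inequality among the numbers $\|x-J_cx\|$ holds in all Banach spaces, however many values of $c$ it involves.

**THEOREM 3.5.** *For a function $\varphi:(0,\infty)\to[0,\infty)$ the following are equivalent.*

(i) *There are a Banach space, an m-accretive $T$ in it and a point $x$ such that $\|x-J_cx\|=\varphi(c)$ for all $c>0$.*

(ii) *For all $0<a<b$,*

$$\frac ab\,\varphi(b)\le\varphi(a)\le\left(2-\frac ab\right)\varphi(b). \tag{3.6}$$

*One space serves for all such $\varphi$, and $T$ can be chosen to have a zero when $\varphi$ is bounded.*

*Proof.* As in Theorem 3.1, Lemma 2.4 gives $\|J_ax-J_bx\|\le(1-a/b)\|x-J_bx\|$, an estimate that also appears in Xu's proof of (1.4). Hence (i) implies (ii).

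Assume (ii). The function $\omega(c)=\varphi(c)/c$ is nonincreasing. On $[0,\infty)$ define $\delta(a,a)=0$ and
$$\delta(a,b)=\delta(b,a)=(b-a)\omega(b),\qquad0\le a<b.$$
This is a pseudometric. Indeed, for $0\le a<b<c$,
$$\delta(b,c)\le\delta(a,c)=(b-a)\omega(c)+\delta(b,c)\le\delta(a,b)+\delta(b,c).$$
The remaining triangle inequality follows from the upper bound in (3.6):
$$\delta(a,b)\le(1-a/b)(2c-b)\omega(c)\le(2c-a-b)\omega(c)=\delta(a,c)+\delta(b,c).$$

Let $Y=\ell^\infty((0,\infty))$, and consider the Kuratowski embedding
$$y_c(\beta)=\delta(\beta,0)-\delta(\beta,c),\qquad c\ge0.$$
Then $y_0=0$ and $\|y_a-y_b\|=\delta(a,b)$. In particular $\|y_c\|=\varphi(c)$, and $y_c$ is continuous in $c>0$. Also $y_c(\beta)=c\,\omega(\beta)$ for $\beta\ge c$.

Fix $h>0$. For $h<a<b$, evaluation at $\beta=b$ gives
$$\|(1-h/b)y_b-(1-h/a)y_a\|\ge(b-a)\omega(b)=\|y_b-y_a\|.$$
So the map $(1-h/c)y_c\mapsto y_c$, $c>h$, is well defined and nonexpansive. Extending each coordinate with Lipschitz constant one, we obtain a nonexpansive map $V_h:Y\to Y$. The operator $T_h=(I-V_h)/h$ is m-accretive, and substitution shows that

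$$(I+cT_h)^{-1}0=\frac c{c+h}\,y_{c+h},\qquad c>0. \tag{3.7}$$

Let $Z$ be the space of bounded sequences in $Y$ modulo null sequences, with norm $\|[z_n]\|=\limsup\|z_n\|$. Let the graph of $T$ consist of all pairs $([z_n],[T_{1/n}z_n])$ for which both sequences are bounded. Inequality (1.1) passes to the upper limit, so $T$ is accretive. By (3.7) and nonexpansiveness, $(I+cT_{1/n})^{-1}z_n$ is bounded whenever $z_n$ is. Hence $I+cT$ is onto.

By (3.7), $J_c0$ is the class of the constant sequence $y_c$. Thus (i) holds with $x=0$. If $\varphi$ is bounded, then $z_n=(I+nT_{1/n})^{-1}0$ is bounded and $T_{1/n}z_n=-z_n/n\to0$. So $[z_n]$ is a zero of $T$. □

*Remark 3.6.* Theorem 3.1 also gives the best constant in the forward–backward inequality of [10]. Indeed, for a fixed $x$, the point $(I+cB)^{-1}(x-cAx)$ is the resolvent at $x$ of the translated operator $B(\cdot)+Ax$. By Theorem 3.2(i), the constant 2 is never sharp in the uniformly convex spaces considered there.

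The hypothesis $\dim X\ge3$ in Theorem 3.3 is necessary. Planes in which Birkhoff orthogonality is symmetric, such as the one whose unit ball is a regular hexagon, have $K_X=1$ [1]. Nor can $d_X$ be replaced by the distance from the whole space to a Hilbert space, as $\ell_p$ shows.

Lemma 2.6 contains a quantitative form of Kakutani's theorem [6]. Suppose that every plane of a three-dimensional real space $E$ is the range of a projection $Q$ with $\|Q\|\le1+\varepsilon$. Then $P=I-Q$ satisfies (2.3), so
$$d_E\le1+60\sqrt\varepsilon.$$
The exponent $1/2$ is optimal, since every plane of $\ell_p^3$ is the range of a projection of norm at most $C_p$. Gruber [3] obtained stability estimates for Blaschke's characterization of ellipsoids and for symmetric orthogonality. Kalton [7] proved a square-root bound for the distance of the whole space to a Hilbert space, when the space is infinite-dimensional and all its finite-dimensional subspaces are $(1+\varepsilon)$-complemented. Lemma 2.6 needs only three dimensions. It also needs near-contractivity only of the partial steps $I-sP$, which is what yields (1.6) for every ratio. The idea of turning a vector with little loss by many small projections is familiar from work on alternating projections, for example [5]. Here the cancellation (2.5) makes it work in a norm that is not assumed to be smooth.
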